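# A Pathwise Proof of the Minimax Rate for Calibration Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the minimax calibration distance in sequential binary prediction is $\Theta(\sqrt T)$. It recovers the whole main theorem of *Minimax Calibration Distance under Simultaneous Play* [11], with the lower-bound constants $1/4320$ and $1/1200$ both replaced by $1/18$. The lower bound in [11] and the simpler one of Ji and Gu [8] analyze randomly drawn outcomes. We observe that the Bernoulli parameter of Ji and Gu can instead serve as a deterministic threshold: the outcome is 1 exactly when the forecast does not exceed it. The analysis then reduces to a sign check and one telescoping sum, with no martingale, stopping time, or averaging over outcome strings. Jensen's inequality extends the bound to randomized forecasters, as in [8]. For the upper bound, we describe the algorithm of [11] through fixed binary tapes, so that its guarantee follows from rounding to the nearest integer.

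## 1 Introduction

A forecaster is calibrated if each value it announces equals the frequency of the event over the rounds on which that value was announced [3, 6]. Calibration distance, due to Błasiok, Gopalan, Hu, and Nakkiran [2], measures how far the forecasts must be moved in $\ell_1$ for this to hold exactly.

Qiao and Zheng placed its minimax value over $T$ rounds between $\Omega(T^{1/3})$ and $O(\sqrt T)$ [14], and Arunachaleswaran, Collina, Roth, and Shi attained $2\sqrt T+1$ deterministically [1]. The manuscript [11] proves an $\Omega(\sqrt T)$ lower bound and an upper bound below $\sqrt T$. Ji and Gu [8] prove the lower bound $9\sqrt T/310$, even for randomized forecasters on a fixed outcome string. Theirs is the simplest earlier proof we know.

**Our results.** We reprove the main theorem of [11] from the definitions. For each deterministic forecaster, an explicit recursion produces a string on which its calibration distance is at least $\sqrt T/18$. For a randomized forecaster, the same recursion is run on the mean forecasts. The rate and the fixed-string statement are already known. What is new is the deterministic adversary with its pathwise analysis; the larger constant is a by-product.

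**Proof ideas.** Both $\sum_t(y_t-p_t)$ and $\sum_t(1/2-p_t)(y_t-p_t)$ vanish for calibrated forecasts. If the running value of the first sum ever becomes large, constant outcomes keep it large. While it is small, we contradict the forecaster at a threshold in $[1/4,3/4]$ that moves linearly with that running value. Every residual $y_t-p_t$ then has magnitude at least $1/4$, and expanding the square of the first sum shows that the second is large. For the upper bound, each grid point receives in advance a tape of bits with the right frequency. Two adjacent tapes always show 0 and 1, so one of them matches the coming outcome, and we forecast their midpoint.

## 2 Protocols and main results

We recall the loss and the strategy classes of [11] and then state the theorem.

### 2.1 Calibration distance

For $y\in\{0,1\}^T$, the perfectly calibrated sequences form the set

$$\mathcal C(y):=\Big\{r\in[0,1]^T:\ \sum_{t:\,r_t=z}(y_t-z)=0\ \text{ for all } z\in[0,1]\Big\},\tag{2.1}$$

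which contains $y$ itself. The calibration distance of $p\in[0,1]^T$ is

$$\operatorname{CalDist}(p,y):=\inf_{r\in\mathcal C(y)}\|p-r\|_1.\tag{2.2}$$

It is bounded and continuous in $p$, so all expectations below exist.

### 2.2 Adaptive and oblivious protocols

A *randomized forecaster* $K$ draws $P_t\in[0,1]$ from a Borel kernel applied to the history $((P_s,Y_s))_{s<t}$. An *adaptive adversary* $A$ chooses $Y_t\in\{0,1\}$ as a Borel function of the same history, without seeing $P_t$. We write $P^K(y)$ for the random forecast sequence when the outcomes are a fixed string $y$. A *deterministic forecaster* $F$ announces $p_t=F_t(y_1,\dots,y_{t-1})$, and $p^F(y)$ denotes its forecast sequence on $y$. All strategies may depend on $T$. The three minimax values are

$$\begin{aligned}
V_T^{\mathrm{rand,obl}}&:=\inf_K\max_y\ \mathbb E\operatorname{CalDist}(P^K(y),y),\\
V_T^{\mathrm{rand,ad}}&:=\inf_K\sup_A\ \mathbb E^{K,A}\operatorname{CalDist}(P,Y),\\
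V_T^{\mathrm{det,obl}}&:=\inf_F\max_y\ \operatorname{CalDist}(p^F(y),y).
\end{aligned}$$

A fixed string is a special adversary. A deterministic forecaster is a special randomized one, and its play against any adversary has the form $(p^F(y),y)$. Hence

$$V_T^{\mathrm{rand,obl}}\le V_T^{\mathrm{rand,ad}}\le V_T^{\mathrm{det,obl}}.\tag{2.3}$$

### 2.3 The minimax theorem

For integers $m\ge1$, put

$$g_T(m):=\frac{T}{2m}+\frac{m-1}{2},\qquad U_T:=\min_{m\ge1}g_T(m).\tag{2.4}$$

The following statement contains every assertion of [11, Theorem 2.1].

**Theorem 2.1** (Square-root rate)**.** *For every integer $T\ge1$,*

$$\frac{\sqrt T}{18}\le V_T^{\mathrm{rand,obl}}\le V_T^{\mathrm{rand,ad}}\le V_T^{\mathrm{det,obl}}\le U_T<\sqrt T.\tag{2.5}$$

*The minimum in* (2.4) *is attained at*

$$m_T^*=\left\lceil\frac{\sqrt{4T+1}-1}{2}\right\rceil.\tag{2.6}$$

*When $T=1$, all three values are $1/2$.*

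By (2.3), only the two ends of the chain need proof. Sections 4 and 5 treat the lower end, and Section 6 treats the upper end and the remaining assertions.

## 3 Related work

We identify the borrowed ingredients and the steps that our argument removes. No result mentioned here is assumed in the proofs.

**Witnesses and constant continuation.** Lipschitz test functions were used for calibration by Kakade and Foster [9] and related to calibration distance in [2]. The two tests in Section 4 appear in [8, 11] and go back to Qiao and Zheng [14]. The factor $3/2$ in Lemma 4.1 is that of [11]. Preserving a large residual by repeating one outcome is the early-stopping device of [13, 14].

**Square-root lower bounds.** The proof in [11] draws outcomes with a mean-reverting bias. It splits on an expected energy, estimates the second and fourth moments of a martingale, controls a drift by Hölder's inequality, and finally fixes the adversary's randomness.

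The work closest to ours is that of Ji and Gu [8]. With $S_t$ the cumulative residual and $B$ of order $\sqrt T$, they draw $y_t$ from $\operatorname{Bernoulli}(1/2+S_{t-1}/(4B))$ until the time $\tau$ at which $|S_t|$ reaches $B$, and then play a constant. We take this affine function of the residual from their construction. The reduction to the mean forecaster by convexity, used in Section 5.2, is also theirs.

Their expansion of $S_t^2$ gives an inequality only on average over all paths, including those that stop early. They therefore compute the expectations of two stopped sums, bound the overshoot at $\tau$, and relate $\mathbb E\tau$ to the probability of stopping. They then use two further tests to carry the score from time $\tau$ to time $T$, and extract a string by averaging. With a threshold in place of the coin, the needed inequality holds in each round. A path that reaches $B$ needs no further analysis, and all five steps disappear. Our rule can be viewed as the classical contrarian adversary $y_t=\mathbf 1\{p_t\le 1/2\}$ of Oakes and Dawid [12, 4] with a moving cut point.

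**Grid forecasters.** The use of two adjacent grid points comes from Foster [5]. Choosing between them after the outcome is seen is due to Gupta and Ramdas [7], and was applied to calibration distance in [1]. The algorithm of Section 6, the bound $g_T(m)$, and its optimization are those of [11]. We change only the description of the algorithm, which replaces an inductive invariant by a closed formula. The tapes are the classical mechanical words [10, Chapter 2].

## 4 A convex calibration witness

The lower bound uses calibration only through one score. Define

$$S(p,y):=\sum_{t=1}^T(y_t-p_t),\qquad W(p,y):=\sum_{t=1}^T\Big(\frac12-p_t\Big)(y_t-p_t),\qquad \Phi:=\max\{|S|,W\}.\tag{4.1}$$

**Lemma 4.1** (Convex witness)**.** *For each $y\in\{0,1\}^T$, the function $\Phi(\cdot,y)$ is convex on $[0,1]^T$ and satisfies*

$$\Phi(p,y)\le\frac32\operatorname{CalDist}(p,y).\tag{4.2}$$

*Proof.* As a function of $p$, the sum $S$ is affine and $W$ is a sum of convex quadratics, so $\Phi$ is convex. If $r\in\mathcal C(y)$, grouping rounds by the value of $r_t$ gives $S(r,y)=W(r,y)=0$. The partial derivatives of $S$ and $W$ in $p_t$ are $-1$ and $2p_t-y_t-1/2$, both at most $3/2$ in absolute value on $[0,1]^T$. Thus $\Phi(p,y)\le\frac32\|p-r\|_1$ for every $r\in\mathcal C(y)$. □

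## 5 The square-root lower bound

We construct a hard string for a deterministic forecaster and then pass to randomized forecasters by convexity.

### 5.1 Deterministic forecasters

The next theorem is the core of the paper.

**Theorem 5.1** (Moving threshold)**.** *For every $T\ge1$ and every deterministic forecaster $F$, some $y\in\{0,1\}^T$ satisfies $\Phi(p^F(y),y)\ge\sqrt T/12$.*

*Proof.* Put $B:=\sqrt T/12$ and $S_0:=0$, and write

$$e_t:=y_t-p_t,\qquad S_t:=e_1+\dots+e_t,\qquad \theta_t:=\frac12+\frac{S_{t-1}}{4B}.$$

Since $p_t$ is determined by the earlier outcomes, we may define $y$ recursively by

$$y_t:=\begin{cases}\mathbf 1\{p_t\le\theta_t\},&|S_{t-1}|<B,\\[2pt] \mathbf 1\{S_{t-1}>0\},&|S_{t-1}|\ge B.\end{cases}\tag{5.1}$$

In the second case $e_tS_{t-1}\ge0$, so $|S_t|\ge|S_{t-1}|\ge B$. Therefore, if $|S_t|\ge B$ for some $t$, then $\Phi\ge|S_T|\ge B$ and we are done.

Otherwise $|S_t|<B$ for all $t\le T$, so every round uses the first case and $1/4<\theta_t<3/4$. The rule places $\theta_t$ between $p_t$ and $y_t$. Consequently

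$$(\theta_t-p_t)\,e_t\ge0\qquad\text{and}\qquad|e_t|\ge|y_t-\theta_t|\ge\frac14.\tag{5.2}$$

The first inequality says that $8B(1/2-p_t)e_t\ge-2S_{t-1}e_t$, and the right side equals $e_t^2-(S_t^2-S_{t-1}^2)$. Summing over $t$ and using $T=144B^2$, we obtain

$$8B\,W\ \ge\ \sum_{t=1}^Te_t^2-S_T^2\ \ge\ \frac T{16}-B^2\ =\ 8B^2.\tag{5.3}$$

Hence $\Phi\ge W\ge B$. □

### 5.2 Randomized forecasters

Following [8], we apply the deterministic bound to the mean forecasts. The resulting string is fixed before play, so it uses no realized forecast and respects the simultaneous protocol.

**Corollary 5.2** (Fixed-string lower bound)**.** *For every $T\ge1$ and every randomized forecaster $K$, some $y\in\{0,1\}^T$ satisfies*

$$\mathbb E\operatorname{CalDist}(P^K(y),y)\ge\frac{\sqrt T}{18}.\tag{5.4}$$

*Proof.* The law of $P_t^K(y)$ depends only on $y_1,\dots,y_{t-1}$. Thus $F_t(y_1,\dots,y_{t-1}):=\mathbb E P_t^K(y)$ defines a deterministic forecaster with $p^F(y)=\mathbb EP^K(y)$. Take the string $y$ that Theorem 5.1 gives for $F$. Lemma 4.1 and Jensen's inequality yield

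$$\frac32\,\mathbb E\operatorname{CalDist}(P^K(y),y)\ \ge\ \mathbb E\,\Phi(P^K(y),y)\ \ge\ \Phi(p^F(y),y)\ \ge\ \frac{\sqrt T}{12}.\qquad\square$$

## 6 A deterministic upper bound from fixed tapes

Fix an integer $m\ge1$ and the grid $x_j:=j/m$ for $0\le j\le m$. Tape $j$ is the infinite sequence whose $n$th entry is

$$\lfloor nx_j+1/2\rfloor-\lfloor(n-1)x_j+1/2\rfloor\in\{0,1\},\qquad n\ge1.\tag{6.1}$$

Its first $n$ entries sum to $\lfloor nx_j+1/2\rfloor$, an integer nearest to $nx_j$. Tape $0$ consists of zeros and tape $m$ consists of ones.

Each tape *shows* its first unread bit. On round $t$, let $j_t$ be the least index of a tape showing 1. Then $1\le j_t\le m$, and tape $j_t-1$ shows 0. The forecaster announces

$$p_t:=\frac{x_{j_t-1}+x_{j_t}}2.\tag{6.2}$$

After seeing $y_t$, it reads one bit from tape $k_t:=j_t-1+y_t$. That bit equals $y_t$, which is all we need to build a nearby calibrated sequence.

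**Proposition 6.1** (Pathwise upper bound)**.** *For all $T,m\ge1$ and all $y\in\{0,1\}^T$, the forecasts* (6.2) *satisfy $\operatorname{CalDist}(p,y)\le g_T(m)$.*

*Proof.* Let $I_j:=\{t:k_t=j\}$ and $n_j:=|I_j|$. The outcomes on $I_j$ are the first $n_j$ bits of tape $j$, so they sum to $\lfloor n_jx_j+1/2\rfloor$. For $t\in I_j$, let $r_t$ be the average outcome on $I_j$. Each level set of $r$ is a union of sets $I_j$, on each of which $y_t-r_t$ sums to zero. Hence $r\in\mathcal C(y)$, and

$$\|p-r\|_1\le\sum_{t=1}^T|p_t-x_{k_t}|+\sum_{t=1}^T|x_{k_t}-r_t|=\frac T{2m}+\sum_{j=0}^m\big|n_jx_j-\lfloor n_jx_j+1/2\rfloor\big|.$$

The terms $j=0$ and $j=m$ vanish, and each of the other $m-1$ terms is at most $1/2$. □

It remains to choose the grid and collect the bounds.

*Proof of Theorem 2.1.* The difference

$$g_T(m+1)-g_T(m)=\frac12-\frac{T}{2m(m+1)}$$

is nonnegative exactly when $m(m+1)\ge T$. The least such positive integer is $m_T^*$, which therefore minimizes $g_T$. For $m=\lceil\sqrt T\rceil$ we have

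$$2m\big(g_T(m)-\sqrt T\big)=(m-\sqrt T)^2-m<0,$$

so $U_T<\sqrt T$. Corollary 5.2, the chain (2.3), and Proposition 6.1 with $m=m_T^*$ now give (2.5).

If $T=1$, then $\mathcal C(y)=\{y\}$. The outcomes 0 and 1 cost $\mathbb EP_1$ and $1-\mathbb EP_1$, so $V_1^{\mathrm{rand,obl}}\ge1/2$. Since $U_1=g_1(1)=1/2$, all three values equal $1/2$. □

*Remark 6.2* (Relation to shifted biases). After $n$ bits have been read from tape $j$, the shifted bias of [11] is $(n+1)x_j-\lfloor nx_j+1/2\rfloor-1/2$. It is nonnegative exactly when the tape shows 1, so the two descriptions produce the same forecasts. The implementation and horizon-free results of [11], which are separate from its main theorem, therefore apply unchanged.

## 7 Discussion and open directions

The tests $\pm1$ and $u\mapsto1/2-u$ are 1-Lipschitz and take values in $[-1,1]$. Thus $\Phi$ is at most the smooth calibration error, and Section 5 also gives the lower bound $\sqrt T/12$ for that measure, compared with $9\sqrt T/155$ in [8].

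Our hard string depends on the forecaster through $T$ evaluations of its mean forecast. Some dependence is unavoidable for a deterministic adversary, since a forecaster that knows the adversary can predict every outcome. The randomized adaptive adversary of [8] works against all forecasters at once, a property that Theorem 2.1 does not require and our construction does not provide. We chose the constants for ease of calculation, and the leading minimax constants, which lie between $1/18$ and $1$, are not determined here.
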